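# Active Search on Sparse Graphs: Approximating the Bayes-Optimal Policy Using Randomized DFS

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian active search asks for a policy that finds many positive points using few label queries. For arbitrary priors, no efficient policy approximates the optimal one within a constant factor. We determine what is achievable when the prior is a Markov random field of maximum degree $\Delta$, with no assumption on the sign or strength of its interactions. Our policy picks a starting point and runs a depth first search through the points that are positive either in reality or in an independent sample from the posterior. With a query budget, it is an $O(\Delta)$-approximation. When the goal is to find $T$ positives cheaply, it is an $O(\Delta+\log T)$-approximation. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the first ratio is optimal up to a constant factor, and so is the second on graphs of bounded degree.

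## 1. Introduction

A chemist who finds an active compound goes on to test its close relatives. The value of an experiment therefore includes the discoveries it may lead to, and the most promising compound is not always the best one to test. Bayesian active search (Garnett et al., 2012) formalizes this situation. The points of a pool have hidden binary labels drawn from a known prior, and a policy queries them one at a time in order to collect positives.

The approximation theory of this problem has been largely negative. Jiang et al. (2017) showed that no polynomial-time policy with access to posterior marginals collects a constant fraction of the optimum. Jiang et al. (2019) proved an $\Omega(n^{0.16})$ lower bound for finding a given number of positives in a pool of size $n$. These results rely on priors in which a secret set of labels encodes the location of a remote treasure.

In applications, dependence is usually modeled through a sparse similarity graph. This leaves a basic question open: **does a sparse dependency graph make near-optimal search tractable?** We know of no earlier constant-factor guarantee, even for a ferromagnetic Ising prior on a grid.

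Our starting point is the work of Zahavy et al. (2018) on collecting discounted rewards in hierarchical reinforcement learning. They improve on the greedy rule by jumping to one reward and running a Depth First Search (DFS) in a randomly chosen subgraph. Their analysis splits the rewards of the optimal tour into connected components, and values a starting point by the size of its component, truncated at the horizon.

We carry this idea over to active search. The difficulty is to choose the subgraph. The natural candidate is the subgraph of positive points, but negative labels also carry information, so clusters that do not touch can be strongly dependent. We therefore draw an independent *phantom* label vector and let the DFS pass through real and phantom positives alike. By symmetry, at least half of the points it collects are real in expectation. We show that the components of this random subgraph also bound what any adaptive policy can gain.

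**Our results:** We call this policy Phantom DFS (PDFS).

- With a budget of $t$ queries, PDFS collects $\Omega(\mathrm{OPT}/\Delta)$ positives, up to an arbitrarily small sampling error. Against a benchmark whose reward is capped at about $t/\Delta$, it loses only an absolute constant.
- To find $T$ positives, PDFS makes $O(\log 2T)\cdot\mathrm{OPT}+O(\Delta T)$ queries in expectation.
- Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, every efficient policy loses a factor $\Omega(\Delta)$ in the first problem. In the second it loses $\Omega(\log T)$, already for $\Delta=4$.

## 2. Problem formulation

**Definition 1 (Markov Prior).** Let $G$ be a graph on $n$ points with maximum degree at most $\Delta$, where $1\le\Delta\le n$. A distribution $P$ on $\{0,1\}^n$ is a *Markov prior* on $G$ if
$$P(y)=\prod_{C\text{ a clique of }G}\psi_C(y_C)$$
for some nonnegative functions $\psi_C$.

Hard constraints and long-range order are allowed. We write $y(A)=\sum_{v\in A}y_v$.

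**Definition 2 (Active Search).** Labels $y\sim P$ are drawn, and a policy adaptively queries distinct points.

1. **Budgeted search:** make $t\le n$ queries and maximize the expected number of positives found.
2. **Cost-effective search:** query until $T\le n$ positives are found or the pool is exhausted, and minimize the expected number of queries.

OPT is the value of the best policy, with no limit on computation. In cost-effective search, $\mathrm{OPT}\ge T$.

**Definition 3 (Efficient Policy).** An efficient policy runs in randomized polynomial time. It is given $G$ and a sampler which, on input a set $B$ with $P(y_B=0)>0$, returns a sample from $P(\cdot\mid y_B=0)$.

The chain rule builds such a sampler from an oracle for posterior marginals. Sometimes no oracle is needed. For example, ferromagnetic Ising models whose fields favor the negative label are closed under conditioning on negatives. They can be sampled to any inverse-polynomial accuracy in polynomial time, at every temperature (Jerrum & Sinclair, 1993; Randall & Wilson, 1999).

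We call the observed data *closed* if every neighbor of an observed positive has been queried. Let $B$ be the observed negatives and $V'$ the unqueried points. The posterior of $y_{V'}$ is always a Markov prior on $G[V']$. If the data are closed, no clique contains both an observed positive and a point of $V'$. The posterior is then the law of $y_{V'}$ given only $y_B=0$, so the sampler provides posterior samples.

## 3. Search heuristics

### 3.1 Greedy performance

The greedy policy queries the point most likely to be positive. Sparsity does not help it, as an example in the spirit of Garnett et al. (2012) shows.

For even $t\ge4$, take $t$ isolated points, each positive with probability $2/t$. Add $t$ paths of $t$ points, where each path is entirely positive with probability $1/t$ and entirely negative otherwise. All these events are independent.

Greedy queries the isolated points and collects $2$ in expectation. Probing $t/2$ paths finds a positive one with probability at least $1/3$, so $\mathrm{OPT}\ge t/6$. Thus greedy loses $\Omega(\sqrt n)$ when $\Delta=2$.

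### 3.2 Impossibility results

Both results below hold even if the policy receives an explicit description of the prior.

**Theorem 1 (Impossibility for Budgeted Search).** *There is an absolute constant $c>0$ such that, for every fixed $\Delta\ge6$, no efficient policy guarantees $\mathrm{OPT}/(c\Delta)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

**Theorem 2 (Impossibility for Cost-Effective Search).** *There is an absolute constant $c>0$ such that, for $\Delta=4$, no efficient policy guarantees cost at most $c\log T\cdot\mathrm{OPT}$ for all large $T$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

For Theorem 1, we place a prize behind a sequence of coverage problems. A policy that solves them slightly too slowly runs out of budget and collects only $O(t/\Delta)$. Theorem 2 is a reduction from set cover. The proofs are in Appendix B.

### 3.3 DFS with a phantom sample (PDFS)

Let $y,z$ be independent samples from a Markov prior, and let
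$$U=\{v: y_v+z_v\ge1\}.$$
For a set $S$, let $K(S)$ be the union of the connected components of $G[U]$ that meet $S$. For an integer cap $r\ge1$, define the *index*
$$I_r(v)=\mathbb E\min\{|K(\{v\})|,r\},\qquad I_r=\max_v I_r(v).$$

A *sweep* of a list $H$ examines the points of $H$ in order. From each one that lies in $U$ and has not been collected, it runs a DFS in $G[U]$, examining neighbors in a fixed order. It stops as soon as it has collected $r$ points of $U$, or when the list ends.

The collected set $W$ depends only on $U$ and $H$, and $|W|=\min\{|K(H)|,r\}$. The sweep examines at most $|H|+\Delta\min\{|W|,r-1\}$ points.

> **Algorithm 1: PDFS**
>
> **Input:** $G$, the sampler, and an accuracy $0<\delta\le 1/(512n^2)$.
>
> Repeat the following round until the search ends. Indices and sweeps refer to the current posterior and to the graph induced on the unqueried points.
>
> 1. In budgeted search, set $r=\lceil t/(6\Delta)\rceil$. In cost-effective search, let $r$ be the number of positives still missing.
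> 2. Estimate every $I_r(v)$ from $\lceil n^3/\delta^2\rceil$ pairs of samples. Let $v$ have the largest estimate.
> 3. Draw a fresh phantom $z$. Sweep the list $(v)$ using $z$ and the real labels $y$, querying every examined point.
> 4. While an observed positive has an unqueried neighbor, query that neighbor.

Line 4 ensures that every round starts with closed data.

**Theorem 3 (PDFS Performance).** *The following hold for every Markov prior of maximum degree $\Delta$.*

*(i) In budgeted search, let $R_\pi$ be the number of positives found by a policy $\pi$ with $t$ queries. Then*
$$\mathrm{PDFS}\ \ge\ \frac1{348}\max_\pi\mathbb E\min\Big\{R_\pi,\Big\lceil\frac t{6\Delta}\Big\rceil\Big\}-\delta t\ \ge\ \frac{\mathrm{OPT}}{2088\,\Delta}-\delta t .$$

*(ii) In cost-effective search,*
$$\mathrm{PDFS}\le O(\log 2T)\cdot\mathrm{OPT}+O(\Delta T)\le O(\Delta+\log T)\cdot\mathrm{OPT}.$$

We have not optimized the constants. The proof has three steps. The first shows that real and phantom labels are interchangeable on each component. The second shows that a small index limits every adaptive policy. The third adds up the rounds.

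*Proof.*

**Step 1.** Consider a randomized policy that runs on $y$, does not see $z$, and may stop at any time. We say it has *form $(S,H)$* if it first queries a set $S$, chosen without seeing any label, and then adaptively queries a list $H$. Every policy has such a form with $S=\emptyset$.

**Lemma 1.** *Let $W$ be the set collected by sweeping $H$. Then $\mathbb E\,y(W)$ and $\mathbb E\,z(W)$ are both at least $\frac12\mathbb E|W\setminus K(S)|$.*

*Proof.* Let $J$ be a component of $G[U]$, and exchange $y_J$ with $z_J$. This does not change $U$. If a clique $C$ meets $J$, both vectors vanish on $C\setminus J$, so the exchange swaps $y_C$ with $z_C$. Other cliques are unaffected. Hence $P(y)P(z)$ is unchanged.

Condition on the policy's random bits, on $U$, and on the unordered pair $\{y_J,z_J\}$ for every component $J$. By the invariance above, the assignment of each pair to $y$ and $z$ is decided by an independent fair coin.

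Reveal the coins of the components meeting $S$. Then reveal the other coins in the order in which $H$ first meets their components. When $H$ first meets a new component $J$, the list so far is determined by the coins already revealed. So is $W\cap J$, which depends only on $U$ and on this prefix of the list.

The coin of $J$ is still fair at that moment. Since $y_u+z_u\ge1$ on $J$, each $u\in W\cap J$ contributes at least $1/2$ in expectation to each of $y(W)$ and $z(W)$. ∎

**Step 2.** For a policy, let $R$ be the number of positives it finds and $N$ the number of queries it makes. Let $\rho_r$ be the smallest number such that
$$\mathbb E\min\{R,r\}\le\rho_r\,\mathbb E N$$
for all randomized policies.

The *mirror* of a policy of form $(S,H)$ treats $z$ as the real labels. It draws $y$ privately, simulates the original policy on $y$ to obtain $H$, and sweeps $H$, querying each examined point. It makes at most $|H|+\Delta|W|$ queries and finds at least $z(W)$ positives, where $z(W)\le r$. Notice that it does not pay for $S$.

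**Lemma 2.** *If $\rho_r\le1/(4\Delta)$, every policy of form $(S,H)$ satisfies*
$$\mathbb E\min\{R,r\}\le 2I_r\,\mathbb E|S|+4\rho_r\,\mathbb E|H| .$$

*Proof.* Put $a=\mathbb E\min\{|K(S)|,r\}$ and $b=\mathbb E|W\setminus K(S)|$. Since $S$ is independent of $(y,z)$, we have $a\le I_r\mathbb E|S|$. Also $\mathbb E|W|\le a+b$.

Apply Lemma 1, and then the definition of $\rho_r$ to the mirror:
$$\frac b2\le\mathbb E\,z(W)\le\rho_r\big(\mathbb E|H|+\Delta(a+b)\big)\le\rho_r\mathbb E|H|+\frac{a+b}4 .$$
Thus $b\le a+4\rho_r\mathbb E|H|$.

Every positive found by the original policy lies in $K(S)\cup K(H)$. Either $W=K(H)$ or $|W|=r$, and in both cases
$$\min\{R,r\}\le\min\{|K(S)|,r\}+|W\setminus K(S)| .$$
So $\mathbb E\min\{R,r\}\le a+b\le2a+4\rho_r\mathbb E|H|$. ∎

**Lemma 3.** *We always have $\rho_1\le2I_1$. If $I_r\le1/(256\Delta)$, then $\rho_r\le8I_r$.*

*Proof.* Take any policy $\pi$, written with $S=\emptyset$. Let $Q$ be its list of queries and $W$ the set collected by sweeping $Q$. Then $\min\{R,r\}\le|W|$, and Lemma 1 gives $\mathbb E|W|\le2\,\mathbb E\,z(W)$.

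When $r=1$, we have $W\subseteq Q$. Since $Q$ is independent of $z$,
$$\mathbb E|W|\le2\,\mathbb E\,z(Q)\le2I_1\mathbb EN .$$
This proves the first claim.

Next we show, for every cap $r$, that
$$\rho_r\le\frac1{16\Delta}\quad\Longrightarrow\quad\rho_r\le8I_r. \tag{1}$$
Let $\pi'$ be the mirror of $\pi$, modified to query all of $Q$ before it sweeps. The set $Q$ is independent of the labels $z$ on which $\pi'$ runs. Hence $\pi'$ has form $(Q,H')$ with $|H'|\le\Delta|W|$. Applying Lemma 2 to $\pi'$ gives
$$\tfrac12\mathbb E|W|\le\mathbb E\,z(W)\le2I_r\mathbb EN+4\rho_r\Delta\,\mathbb E|W|\le2I_r\mathbb EN+\tfrac14\mathbb E|W| .$$
So $\mathbb E\min\{R,r\}\le\mathbb E|W|\le8I_r\mathbb EN$, which proves (1).

Finally, suppose $I_r\le1/(256\Delta)$. We prove $\rho_j\le8I_r$ by induction on $j\le r$. The case $j=1$ follows from the first claim, since $I_1\le I_r$. For $j<r$, the inequality $\min\{R,j+1\}\le2\min\{R,j\}$ gives
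$$\rho_{j+1}\le2\rho_j\le16I_r\le\frac1{16\Delta}.$$
Now (1) yields $\rho_{j+1}\le8I_{j+1}\le8I_r$. ∎

**Step 3.** Let $\mathcal F_j$ be the history before round $j$, and let $I^{(j)}$ be the largest index in that round. Let $W_j$ be the set that the round's sweep collects if it is not interrupted.

Each estimate in line 2 has variance at most $\delta^2/(4n)$. The largest of the at most $n$ errors therefore has expectation at most $\delta/2$, and the chosen point has expected index at least $I^{(j)}-\delta$. By Lemma 1,
$$\mathbb E[y(W_j)\mid\mathcal F_j]\ge\tfrac12\mathbb E\big[|W_j|\mid\mathcal F_j\big]\ge\tfrac12\big(I^{(j)}-\delta\big). \tag{2}$$

We now prove (i). Part (ii) is proved in Appendix A.

Let $A$ be the value of PDFS and $\ell=\lceil t/2\rceil$. Call a round $j\le\ell$ *active* if $\sum_{i<j}|W_i|<r$ and fewer than $r$ positives were found before it. The number of queries needed to reach an active round and complete its sweep is at most
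$$\ell+3\Delta(r-1)\le t .$$
The three terms $\Delta(r-1)$ pay for the earlier sweeps, the earlier executions of line 4, and the current sweep. So every active round takes place, and its sweep is completed.

Let $Z$ be the sum of $|W_j|$ over active rounds. By (2), $\mathbb EZ\le2A$. Markov's inequality, applied to $Z$ and to the number of positives found, gives
$$\Pr(j\text{ is not active})\le3A/r\qquad(j\le\ell).$$

Fix a policy $\pi$ with $t$ queries. Let $R'$ count its positives among the points that PDFS has not queried before round $j$. Given $\mathcal F_j$, we may view $\pi$ as a policy for the posterior, by answering its other queries from the data. We claim that
$$\mathbb E[\min\{R',r\}\mid\mathcal F_j]\le86\,t\,I^{(j)} .$$
If $r=1$ or $I^{(j)}\le1/(256\Delta)$, this follows from Lemma 3. Otherwise $r\le2(r-1)<t/(3\Delta)\le86\,tI^{(j)}$.

Splitting according to whether round $j$ is active, we obtain
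$$\mathbb E\min\{R_\pi,r\}\le3A+A+86\,t\,\mathbb E\big[I^{(j)}\mathbf 1\{j\text{ active}\}\big].$$
By (2), the average of the last expectation over $j\le\ell$ is at most $2A/\ell+\delta$. Hence
$$\mathbb E\min\{R_\pi,r\}\le348A+86\,\delta t .$$
This gives the first inequality of (i). The second follows from $\min\{R_\pi,r\}\ge(r/t)R_\pi\ge R_\pi/(6\Delta)$. ∎

## 4. Related work

**Active search.** Garnett et al. (2012) derived the optimal policy and showed that a longer lookahead can be arbitrarily better than a shorter one. Nguyen & Garnett (2023) extended the hardness result of Jiang et al. (2017) to concave utilities. Wang et al. (2013) proposed a graph heuristic that scores a point by its effect on other points. Vanchinathan et al. (2015) and Ma et al. (2015) proved additive regret bounds under Gaussian or smoothness assumptions. Choo et al. (2025) study Markov random fields with discounted rewards, where queries must extend an explored frontier, and prove that a Gittins index policy is optimal on forests. Our guarantees are multiplicative, hold on graphs with cycles, and compare with unrestricted policies.

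**Adaptive submodularity** (Golovin & Krause, 2011) gives guarantees when observations never increase the expected gain of a query. Positive correlation violates this condition, and Lemma 3 serves as our substitute for it. The doubling argument in Appendix A follows Im et al. (2016).

**Exchanging two samples on a cluster** is a known device in statistical physics. It underlies the uniqueness condition of van den Berg (1993) and the Monte Carlo move of Houdayer (2001), and the invariance in Lemma 1 comes from that literature. The induction in Lemma 3 resembles the bootstrap arguments of the lace expansion (Slade, 1987). The policy's structure, and the use of truncated component sizes, come from Zahavy et al. (2018). To our knowledge, using two-sample components to bound adaptive policies is new.

## 5. Conclusions

A sparse dependency graph is enough to make active search approximable, provided one can sample given negative labels. The best efficient ratio is $\Theta(\Delta)$ for budgeted search, and $\Theta(\log T)$ for cost-effective search at bounded degree. A single randomized DFS achieves both.

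Three limitations remain. We have not determined the optimal dependence on $\Delta$ in cost-effective search. Our lower bounds do not cover policies with a unit-cost exact oracle for arbitrary posterior marginals. Finally, the labels themselves must be Markov on $G$, so sparse models with hidden variables are not covered.

## References

- Choo, D., Pan, Y., Wang, T., Tambe, M., van Heerden, A., and Johnson, C. Adaptive frontier exploration on graphs with applications to network-based disease testing. *NeurIPS*, 2025.
- Feige, U. A threshold of ln n for approximating set cover. *JACM*, 1998.
- Garnett, R., Krishnamurthy, Y., Xiong, X., Schneider, J., and Mann, R. Bayesian optimal active search and surveying. *ICML*, 2012.
- Golovin, D. and Krause, A. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *JAIR*, 2011.
- Houdayer, J. A cluster Monte Carlo algorithm for 2-dimensional spin glasses. *Eur. Phys. J. B*, 2001.
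- Im, S., Nagarajan, V., and van der Zwaan, R. Minimum latency submodular cover. *ACM Trans. Algorithms*, 2016.
- Jerrum, M. and Sinclair, A. Polynomial-time approximation algorithms for the Ising model. *SIAM J. Comput.*, 1993.
- Jiang, S., Malkomes, G., Converse, G., Shofner, A., Moseley, B., and Garnett, R. Efficient nonmyopic active search. *ICML*, 2017.
- Jiang, S., Garnett, R., and Moseley, B. Cost effective active search. *NeurIPS*, 2019.
- Ma, Y., Huang, T.-K., and Schneider, J. Active search and bandits on graphs using sigma-optimality. *UAI*, 2015.
- Nguyen, Q. and Garnett, R. Nonmyopic multiclass active search with diminishing returns for diverse discovery. *AISTATS*, 2023.
- Randall, D. and Wilson, D. Sampling spin configurations of an Ising system. *SODA*, 1999.
- Raz, R. and Safra, S. A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP. *STOC*, 1997.
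- Slade, G. The diffusion of self-avoiding random walk in high dimensions. *Comm. Math. Phys.*, 1987.
- van den Berg, J. A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. *Comm. Math. Phys.*, 1993.
- Vanchinathan, H., Marfurt, A., Robelin, C.-A., Kossmann, D., and Krause, A. Discovering valuable items from massive data. *KDD*, 2015.
- Wang, X., Garnett, R., and Schneider, J. Active search on graphs. *KDD*, 2013.
- Zahavy, T., Hasidim, A., Kaplan, H., and Mansour, Y. Hierarchical reinforcement learning: Approximating optimal discounted TSP using local policies. arXiv:1803.04674, 2018.

## Appendix A. PDFS performance for cost-effective search

*Proof of Theorem 3(ii).* Let $r_j$ be the cap in round $j$ and $Y_j\le r_j$ the number of positives found in it. A sweep is interrupted only when $Y_j=r_j\ge|W_j|$, so $Y_j\ge y(W_j)$ always holds.

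Round $j$ makes at most $1+\Delta|W_j|+\Delta Y_j$ queries. By (2) and $\sum_jY_j\le T$,
$$\mathrm{PDFS}\le\mathbb E[\text{number of rounds}]+3\Delta T .$$

Call round $j$ *fast* if $I^{(j)}>1/(256\Delta)$, and *slow* otherwise. By (2), a fast round finds at least $1/(1024\Delta)$ positives in conditional expectation. The expected number of fast rounds is thus at most $1024\Delta T$.

To count slow rounds, let $C=C(y)$ be the cost of a deterministic optimal policy, and fix $m<n$. On the event $C\le m$, its first $m$ queries include at least $r_j$ positives that PDFS has not found before round $j$. In a slow round, Lemma 3 gives
$$r_j\Pr(C\le m\mid\mathcal F_j)\le8I^{(j)}m .$$
Together with (2), this yields
$$\mathbb E[Y_j/r_j\mid\mathcal F_j]\ge\frac{\Pr(C\le m\mid\mathcal F_j)}{16m}-\delta. \tag{3}$$

On every run, $\sum_jY_j/r_j\le h:=\sum_{i=1}^T1/i$. Let $u_a$ be the probability that there are at least $a$ slow rounds. Sum (3) over the slow rounds numbered $a+1,\dots,2a$, whose starting times are stopping times. This gives
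$$h\,u_a\ge a\Big(\frac{u_{2a}-\Pr(C>m)}{16m}-\delta\Big).$$
With $L=\lceil64h\rceil$ and $a=Lm$, we get
$$u_{2Lm}\le\Pr(C>m)+\tfrac14u_{Lm}+16m\delta. \tag{4}$$
For $m\ge n$ we have $u_{2Lm}=0$, since there are at most $n$ rounds.

Let $\Sigma=\sum_{i\ge0}2^iu_{L2^i}$. Multiply (4) by $2m$ and sum over $m=2^i<n$. Using $\sum_i2^i\mathbf 1\{C>2^i\}\le2C$ and $\delta\le1/(512n^2)$,
$$\Sigma\le1+4\,\mathrm{OPT}+\Sigma/2+1 .$$
So $\Sigma\le12\,\mathrm{OPT}$. The expected number of slow rounds is $\sum_{a\ge1}u_a\le L+L\Sigma\le13L\cdot\mathrm{OPT}$. ∎

## Appendix B. Impossibility results

We use two published results on set systems with $\nu$ elements, $\sigma=\nu^{O(1)}$ sets, and a parameter $k$. In both, a YES instance has a cover by $k$ sets.

- **Set cover** (Raz & Safra, 1997). For some $c_0>0$, it is NP-hard to distinguish YES instances from those with no cover by at most $c_0k\ln\nu$ sets.
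- **Maximum coverage** (Feige, 1998). For every $\epsilon>0$, it is NP-hard to distinguish YES instances from those in which any $k$ sets leave at least a $1/e-\epsilon$ fraction uncovered.

We may assume that $\nu$ is large and that every element belongs to a set.

**The circuit.** Give each element a random bit, and say that the element *fires* if its bit is $1$. Represent the element by a path of $s>\sigma$ points, all labeled by this bit. Represent the $i$th set $\{e_1,e_2,\dots\}$ by a chain of gates. Its $j$th gate is the OR of the previous gate, if any, and the $i$th point on the path of $e_j$. The last gate reports whether any element of the set fired.

Join each gate and its inputs into a clique. For independent bits, this gives a Markov prior of maximum degree $4$.

Every label is the OR of some elements of a single set. We say that querying it *exposes* those elements, and we may reveal their bits to the policy for free. Each element affects at most $s+\nu\sigma$ labels.

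In both reductions, the sampler runs in polynomial time. The value of an efficient policy can therefore be estimated by simulation, and it suffices to exhibit a gap in OPT.

### B.1 Budgeted search

*Proof of Theorem 1.* Set $g=\lfloor\Delta/3\rfloor$, $\mu=7$ and $\theta=1/28$. Take a maximum coverage instance with $\epsilon=\theta^2/12$.

**Step 1: A linear bound on coverage.** We may assume that a fractional cover of weight $k$ exists, since otherwise linear programming recognizes a NO instance. A set drawn in proportion to this cover contains each element with probability at least $1/k$.

In a NO instance, suppose that $xk\le k$ sets leave a fraction $u$ uncovered. Adding $(1-x)k$ random sets leaves at most $ue^{x-1}$ uncovered in expectation. Hence $u\ge e^{-x}-e\epsilon$, and the covered fraction is at most
$$x-x^2/3+\theta^2/4\le(1-\theta)x+\theta^2. \tag{5}$$
For $x>1$, averaging over subfamilies of size $k$ bounds the covered fraction by $x(1-1/e+\epsilon)$. So the right side of (5) is a valid bound for every $x$. Being affine, it also holds for $M$ disjoint copies of the instance, with $k$ replaced by $\kappa=kM$.

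**Step 2: The prior.** Let $L$ be a sufficiently large constant depending on $g$. Let $M$ be a sufficiently large polynomial in the instance size. Set $s=\sigma+1$ and
$$t=\lfloor(1+\theta/4)L\kappa/\mu\rfloor .$$

A *stage* consists of $M$ copies of the circuit and $t$ *spare* elements, each represented by one point. An ordinary element has weight $\mu/(M\nu)$, and a spare element has weight $\mu/(2\kappa)$. If the stage is *on*, an element of weight $w$ fires independently with probability $1-e^{-w}$. If the stage is off, none fires.

The stages form a tree with $L$ levels, and the root stage is on. Each element above the last level has its own child stage, which is on exactly when that element fires. Each element in the last level has a *prize*, a path of $t$ further copies of its bit.

To transmit the state of a stage, give each of its elements a *block* of $g$ points. When the stage is on, each block has one positive at an independent uniform position. Otherwise it has none.

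Arrange the blocks of a stage in a chain. The first block reads the parent element, every later block reads the previous block, and every element reads its own block. An element makes these connections through its last point. Making each such dependency a clique gives a Markov prior of degree at most $3g\le\Delta$.

The instance has polynomial size because $L$ is constant. Conditioning on negatives forbids some elements from firing and reweights the event that each stage is on. This is evidence on single variables of a tree-structured model, so dynamic programming implements the sampler.

**Step 3: YES instances.** In a stage that is on, query the last gates of the $\kappa$ covering sets. Order them greedily, so that the first $j$ cover at least a $j/\kappa$ fraction. When a gate is positive, query its elements to locate one that fired. If all gates are negative, query spare elements instead. Then move to the child of the element found.

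Measure time in units of $\kappa/\mu$ queries. The time spent in a stage is stochastically at most
$$X+(X-\mu)^++(\nu+1)\mu/\kappa,$$
where $X$ is a unit exponential, independent across stages. The mean is $1+e^{-7}+(\nu+1)\mu/\kappa$, which is below $1+\theta/16$ for large $M$.

For large $L$, with probability at least $1/2$ the policy reaches a prize by time $(1+\theta/8)L$. It spends the rest of the budget there. Hence $\mathrm{OPT}\ge c_1t$ for an absolute constant $c_1>0$.

**Step 4: NO instances.** Fix any policy. Call a stage *open* if it is the root, or if its parent element has been exposed and has fired. Exposing an element that fired is a *find*.

A query inside an open stage is charged to that stage and exposes elements as before. A block point exposes none. Any other query lies below a unique element of its deepest open ancestor stage. We charge the query to that stage and expose that element. If this opens another stage, we repeat the procedure with the same query.

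The exposed bits and the block positions determine all answers. Each charge exposes part of one set, or one spare element.

Process the exposures one at a time, up to and including the $L$th find. At most $L$ stages receive charges, and there are at most $t+L$ charges. By (5), a stage with $j$ charges has exposed weight at most
$$(1-\theta)j\mu/\kappa+\mu\theta^2=(1-\theta)j\mu/\kappa+\theta/4 .$$
For large $M$, the total exposed weight is therefore at most
$$(1-\theta)(t+L)\mu/\kappa+L\theta/4\le(1-\theta/2)L .$$

Generate the bits from a unit-rate Poisson process. Each newly exposed element of weight $w$ receives the next interval of length $w$, and fires if the interval contains a point. The probability of $L$ finds is then at most
$$\Pr\big(\mathrm{Poisson}((1-\theta/2)L)\ge L\big),$$
which is at most $1/g$ for large $L$.

With fewer than $L$ finds, no queried prize point is positive. The positives found outside blocks then number at most $L(s+\nu\sigma)$, which is at most $t/g$ for large $M$.

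It remains to count positives in blocks. Fix a block in a stage that is on, and condition on everything except its positive position. Suppose the policy would query $j$ of its points if all were negative. It finds the positive with probability $j/g$, and makes at least $j/2$ queries in the block in expectation. So the blocks contribute at most $2t/g$ in expectation.

Altogether, $\mathrm{OPT}\le4t/g$. The gap between the two cases is $c_1g/4=\Omega(\Delta)$. ∎

### B.2 Cost-effective search

*Proof of Theorem 2.* Take a set cover instance and build its circuit with $s=100\nu^2\sigma$. Let $n_0$ be the number of points in the circuit. Put $\mu=\nu^4$ and take $M=\mu n_0$ disjoint copies.

Every element fires independently with probability $\mu/(M\nu)$, so $\mu$ elements fire in expectation. Set
$$T=s\big\lceil\mu\big(1-\tfrac1{8\nu}\big)\big\rceil .$$
Conditioning on negatives only forbids some elements from firing, so the sampler is immediate.

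**YES instances.** Query the last gates of the $k$ covering sets in every copy. Then query all points of each copy that showed a positive. This finds every positive, at expected cost at most $kM+\mu n_0=(k+1)M$.

By a Chernoff bound, there are fewer than $T$ positives with probability $e^{-\Omega(\nu^2)}$. The pool has polynomial size, so $\mathrm{OPT}\le3kM$.

**NO instances.** Consider the first $\lfloor\frac12c_0kM\ln\nu\rfloor$ queries of any policy. At least half of the copies receive at most $c_0k\ln\nu$ of them, so at least $M/2$ elements remain unexposed.

The number of exposed elements that fire is thus dominated by a binomial variable with mean at most $\mu(1-\frac1{2\nu})$. By Chebyshev's inequality, with probability at least $1/2$ it is at most $\mu(1-\frac1{4\nu})$. The number of positives found is then at most
$$s\Big(1+\frac1{100\nu}\Big)\mu\Big(1-\frac1{4\nu}\Big)<T .$$
So $\mathrm{OPT}=\Omega(kM\log\nu)$. Since $\log T=\Theta(\log\nu)$, the gap is $\Omega(\log T)$. ∎
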